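# THE INFINITESIMAL LOOK-AHEAD THEOREM BY DOMINATED CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Ross's theorem: under his forward equation and truncation assumptions, the infinitesimal look-ahead rule is optimal if it is almost surely finite and the process stays in the stopping set after reaching it. One application of dominated convergence replaces the optional sampling theorem and its uniform integrability argument. Ross's 1969 report asks only that a process *started* in the stopping set stay there. This is shown to suffice for strong Markov processes, but not in general. Whenever the report's hypotheses and conclusion hold with a finite return, the present proof applies.

## 1. INTRODUCTION

Let $X=(X_t,\ t\ge 0)$ be a time-homogeneous Markov process on a Borel subset $S$ of a Polish space, with paths that are almost surely right continuous and have left limits. Given continuous functions $f,c:S\to\mathbb R$, we seek a stopping time $\tau$ maximizing the return $E^xZ_\tau$, where $x$ is the initial state and

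$$Z_t=f(X_t)-\int_0^t c(X_s)\,ds. \tag{1}$$

Ross ([9], Theorem 2.4) gave conditions under which it is optimal to stop as soon as an infinitesimal delay ceases to be profitable. His theorem is the continuous time form of the monotone case of Chow and Robbins [1]. The subject was developed by Irle [6] and Jensen [7], and the simplest treatment we know is that of Christensen and Irle [2]. Like Ross, they split $Z$ into a martingale and a drift, and remove the martingale by optional sampling.

In the second section we prove the theorem without quoting any martingale theorem, and without assuming boundedness or the strong Markov property. We take "closed stopping set" in the sense that Ross's proof uses and that [2] adopts: the path stays in the set once it gets there. The third section treats the weaker wording printed in [9]. That wording implies ours for strong Markov processes, but for general Markov processes it makes the theorem false.†

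† All references are to the report [9]. As we recall it, the journal version [10] assumes the strong Markov property, but we have not compared the two.

## 2. THE INFINITESIMAL LOOK-AHEAD RULE

Let $\mathcal F_t$ be generated by $(X_s,\ s\le t)$ and the $P^x$-null sets. A stopping time is a variable $\tau$ with values in $[0,\infty]$ such that $\{\tau<t\}\in\mathcal F_t$ for all $t$. It is *optimal at $x$* if no stopping time has a greater return from $x$. We write $E^x[Y;A]$ for $E^x[Y1_A]$. Put

$$\alpha(x)=\lim_{h\downarrow0}\frac{E^xf(X_h)-f(x)}{h},\qquad W_t=f(X_t)-f(X_0)-\int_0^t\alpha(X_s)\,ds. \tag{2}$$

Throughout the paper we make Ross's two assumptions. The first is that $\alpha$ exists and that the forward equation

$$\frac{d}{dt}E^xf(X_t)=E^x\alpha(X_t) \tag{3}$$

holds with enough regularity to be integrated. To be definite, let $E^xf(X_t)$ be locally absolutely continuous in $t$, and let $\int_0^tE^x|\alpha(X_s)|\,ds<\infty$. Integrating (3) and using Fubini's theorem gives

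$$E^xW_t=0\qquad\text{for all }x,\ t. \tag{4}$$

Any other conditions justifying this integration would serve equally well. The second assumption is that

$$E^xW_{\tau\wedge n}\to E^xW_\tau\qquad\text{for all }x\text{ and all stopping times }\tau. \tag{5}$$

**Lemma 2.1:**

Under these assumptions, $E^xW_\tau=0$ for every stopping time $\tau$.

**Proof:**

By (5) we may suppose that $\tau<n$ for some integer $n$. For $t\le n$, the increment $W_n-W_t$ is $W_{n-t}$ computed from the path after time $t$. The Markov property and (4) therefore give

$$E^x[W_n-W_t;A]=E^x\big[E^{X_t}W_{n-t};A\big]=0,\qquad A\in\mathcal F_t. \tag{6}$$

Let $\tau_k$ be the first multiple of $1/k$ strictly greater than $\tau$. Keep only those paths on which this rounding moves $W$ by at most one:

$$A_k=\{|W_{\tau_k}-W_\tau|\le1\}.$$

When $\tau_k=t$, both values have been observed by time $t$, so $A_k\cap\{\tau_k=t\}\in\mathcal F_t$. Summing (6) over these finitely many events yields

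$$E^x\big[(W_n-W_{\tau_k})1_{A_k}\big]=0. \tag{7}$$

The integrand is dominated by $|W_n|+|W_\tau|+1$, and by right continuity it tends to $W_n-W_\tau$ as $k\to\infty$. Hence $E^xW_\tau=E^xW_n=0$.

Q.E.D.

**Remark:**

The dominating variable is integrable because (5) presupposes that $W_\tau$ is integrable for bounded $\tau$. This is in any case automatic. Applying (6) to the events $\{\tau_k=t,\,W_t>0\}$ and $\{\tau_k=t,\,W_t\le0\}$ gives $E^x|W_{\tau_k}|\le E^x|W_n|$, and Fatou's lemma gives the same bound for $W_\tau$.

The stopping set and the infinitesimal look-ahead rule are

$$B=\{y:\alpha(y)\le c(y)\},\qquad \tau^*=\inf\{t\ge0:X_t\in B\}.$$

By (1) and (2),

$$Z_t=f(X_0)+W_t+G_t,\qquad\text{where } G_t=\int_0^t(\alpha-c)(X_s)\,ds. \tag{8}$$

Ross allows infinite stopping times without specifying $Z_\infty$ and $W_\infty$. His argument and ours work with any convention that preserves (5) and (8).

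**Theorem 2.2 (Ross):**

Under the two assumptions above, suppose that $P^x$-almost surely $\tau^*$ is finite and

$$X_t\in B\quad\text{for Lebesgue-almost every }t>\tau^*. \tag{9}$$

Then $\tau^*$ is optimal at $x$.

**Proof:**

By (9), $\{\tau^*<t\}$ agrees almost surely with $\{\int_0^t1_B(X_s)\,ds>0\}$, so $\tau^*$ is a stopping time. The integrand of $G$ is positive before $\tau^*$ and nonpositive almost everywhere after it. Thus $G_{\tau^*}\ge0$, and $G_\tau\le G_{\tau^*}$ for every $\tau$. By (8) and Lemma 2.1, any stopping time whose return exists satisfies

$$E^xZ_\tau=f(x)+E^xG_\tau\le f(x)+E^xG_{\tau^*}=E^xZ_{\tau^*}.$$

Q.E.D.

We can now say where the simplification lies. The process $W$, its martingale identity (6), and the reduction to $G$ are Ross's. The pathwise comparison is made explicit in [2]. These steps take a line or two each, and the remaining work in [9] and [2] is done by the optional sampling theorem. Its conclusion cannot be bypassed: if $\alpha$ is continuous and $c=\alpha$, then $\tau^*=0$, and the theorem applied to $(f,c)$ and $(-f,-c)$ is exactly Lemma 2.1.

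The usual proof of optional sampling, which goes back to Doob [4], also rounds $\tau$ upward (see [8], Section 1.3). It then has three stages:

1. Discrete optional sampling identifies $W_{\tau_k}$ with $E^x[W_n\mid\mathcal F_{\tau_k}]$.
2. These conditional expectations are shown to be uniformly integrable.
3. Uniform integrability converts almost sure convergence into convergence in mean.

Inserting $A_k$ reduces the first stage to the finite sum (7), removes the second, and replaces the third by dominated convergence. No estimate is needed on the discarded paths, since (7) is exact without them. We have not seen this device elsewhere, although so elementary a step may have been noticed before. Other short routes to the lemma assume more, namely that $f$ and $\alpha$ are bounded or, as in Dynkin's formula [5], that $X$ is strong Markov.

**Comment:**

As in [9], a discount rate $\lambda>0$ needs no further proof. One applies the theorem to the process $(t,X_t)$, with reward $e^{-\lambda t}f(x)$ and cost rate $e^{-\lambda t}c(x)$, and imposes the assumptions on these.

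## 3. A RELATED NOTION OF CLOSEDNESS

In [9] the set $B$ is called closed if

$$P^y\{X_t\notin B\text{ for some }t\ge0\}=0\qquad\text{for all }y\in B. \tag{10}$$

The proof there passes from (10) to (9) without comment. This section examines that step, which can fail.

**Example 1:**

We use the familiar device of changing a process at a state that other starting points occupy with probability zero at each fixed time. Let $S=\{-1\}\cup[0,1]$.

- From $x\in(0,1]$, let $X_t=\min(x+t,1)$.
- From $0$, the process stays at $0$.
- From $-1$, it waits for an exponential time $T$ of mean one, and then $X_t=\min(t-T,1)$ for $t\ge T$.

The paths are right continuous with left limits. The process is Markov, because $T$ is memoryless and $P^{-1}\{X_t=0\}=0$ for each fixed $t$.

Take $f=0$ and $c(x)=-|x|(1-x)$. Then $\alpha=0$ and $W=0$, so both standing assumptions hold. The set $B=\{0,1\}$ satisfies (10), and $\tau^*$ is almost surely finite from every state. From $-1$, however, $\tau^*=T$ has return $2$, while $T+1$ has return $2+\frac16$.

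Thus (10) alone does not make $\tau^*$ optimal. The next result shows that (9) is the right replacement.

**Theorem 3.1:**

Under the standing assumptions, suppose that (10) holds and that $\tau^*$ is $P^x$-almost surely finite. Then (9) holds $P^x$-almost surely in each of the following cases:

(i) $X$ is strong Markov, that is, the Markov property holds at every stopping time;

(ii) $\tau^*$ is optimal at $x$ and has a finite return.

**Proof:**

Let $\rho=\inf\{q\in\mathbb Q,\ q\ge0:X_q\in B\}$. This is a stopping time, and $\rho\ge\tau^*$. By (10) and the Markov property, $P^x\{X_s\in B,\,X_t\notin B\}=0$ for $s<t$. Letting first $s$ and then $t$ run through the rationals, we obtain

$$P^x\{\rho<t,\ X_t\notin B\}=0,\qquad P^x\{\rho>s,\ X_s\in B\}=0$$

for all $s$ and $t$. By Fubini's theorem, almost surely,

$$X_t\in B\iff t>\rho,\qquad\text{for almost every }t. \tag{11}$$

It is therefore enough to show that $\rho=\tau^*$ almost surely.

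(i) Let $\sigma$ be a stopping time with $X_\sigma\in B$ on $\{\sigma<\infty\}$. On this event, the strong Markov property, (10) and Fubini's theorem give $X_{\sigma+t}\in B$ for almost every $t$. Hence $\rho\le\sigma$ almost surely, by (11).

If $\alpha$ is continuous, then $X_{\tau^*}\in B$ by right continuity, and we may take $\sigma=\tau^*$. For general Borel $\alpha$ we use the section theorem ([3], IV.84). It says that, for a complete right continuous filtration, an optional set whose projection on the sample space has positive probability contains the graph of a stopping time that is finite with positive probability. The set $\{(t,\omega):t<\rho,\ X_t\in B\}$ is optional for $(\mathcal F_{t+})$, and its projection is $\{\tau^*<\rho\}$. We have just shown that it contains no such graph, so this projection is null.

(ii) Let $\sigma=\min(\rho,\tau^*+1)$. By (11), $G_\sigma-G_{\tau^*}$ is almost surely nonnegative, and is positive on $\{\tau^*<\rho\}$. By (8) and Lemma 2.1, its mean is $E^xZ_\sigma-E^xZ_{\tau^*}\le0$. Hence $P^x\{\tau^*<\rho\}=0$.

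Q.E.D.

**Remark:**

By (i), Theorem 2.2 gives the statement printed in [9] for every strong Markov process. By (ii), it covers every other case in which that statement is true, apart from the trivial one in which $\tau^*$ has return $+\infty$.
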